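\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Sufficient Dimension Reduction via Convex Optimization:\\ A Worst-Case Lower Bound for Separable Penalties,\\ and a Coupled Penalty That Avoids It}
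\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given jointly Gaussian responses $Y$ and covariates $X$, Taeb and Chandrasekaran estimate a sufficient reduction of $X$ together with a structured model for $Y|X$ by penalizing the blocks of the joint precision matrix separately. Under irrepresentability conditions their estimator finds the dimension $k$ of the reduction. We ask what any estimator of this form can guarantee when only the condition numbers $\kappa_Y$ of $\mathrm{cov}(Y|X)$ and $\kappa_X$ of $\mathrm{cov}(X)$ are bounded. We fix sufficiently large numbers of variables, and allow every data-independent sum of convex functions of the individual blocks that vanish as the sample size grows. The best bound on the estimated dimension that holds with probability tending to one, uniformly on compact sets of models, is
\[
(1+o(1))\,k\,\frac{\log\kappa_Y\,\log\kappa_X}{2\pi^2}
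\]
as both condition numbers grow, and the nuclear norm attains it. In the same sense, $k$ can be recovered if $(\sqrt{\kappa_Y}-1)(\sqrt{\kappa_X}-1)<2$ and cannot if this product exceeds $2$. The bound depends on separability: penalizing the sum of the canonical correlations with a small weight still gives a convex program. Under a signal strength condition and a stability condition on the model for $Y|X$ alone, this program recovers $k$ with no condition number assumption.
\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) looks for a few functions of the covariates $X\in\R^q$ that retain everything $X$ says about the responses $Y\in\R^p$. When $(Y,X)$ is Gaussian with precision matrix $\Theta$, the number $k$ of linear functions required is the rank of the block $\Theta_{YX}$, while the block $\Theta_Y$ is the precision matrix of $Y|X$. \citet{TC} used this to merge SDR and conditional modeling into one convex program. With $S$ the sample covariance matrix of $n$ observations, their estimator is
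\begin{equation}\label{eq:TC}
\hat\Theta=\argmin_{\Theta\succ0}\ -\log\det\Theta+\tr(S\Theta)+R(\Theta_Y)+2\lambda\|\Theta_{YX}\|_\star .
\end{equation}
The regularizer $R$ promotes a factor model, a graphical model or a latent-variable graphical model. For the last of these, their main theorem states that $\rank\hat\Theta_{YX}=k$ with high probability, provided that the Fisher information of the joint model obeys irrepresentability conditions.

Such conditions are hard to interpret, and one would prefer to assume only that the model is well conditioned. This raises three questions. How large can the estimated dimension then be? Would another convex penalty on $\Theta_{YX}$ do better than the nuclear norm? Can any single convex program with a fixed penalty find $k$?

\subsection{Our Contributions}

We answer these questions in terms of bounds $\kappa_Y$ and $\kappa_X$ on the condition numbers of $\mathrm{cov}(Y|X)$ and $\mathrm{cov}(X)$. In the lower bounds, $p$ and $q$ are fixed and are at least as large as the ranks in question.

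\medskip\noindent{\bf A Lower Bound for All Separable Penalties} Replace the penalty in \eqref{eq:TC} by any sum of convex functions of $\Theta_Y$, $\Theta_{YX}$ and $\Theta_X$ that do not depend on the data and tend to zero with $n$. No symmetry or homogeneity is required, and the functions may depend on $k,\kappa_Y,\kappa_X$. Our main result, Theorem~\ref{thm:lower}, gives models with signal strength bounded below on which the estimated dimension is at least $(1-o(1))k\log\kappa_Y\log\kappa_X/(2\pi^2)$ with probability bounded away from zero. Here $o(1)$ refers to $\min\{\kappa_Y,\kappa_X\}\to\infty$. The dimension already doubles when $(\sqrt{\kappa_Y}-1)(\sqrt{\kappa_X}-1)>2$, for example when both condition numbers equal $6$.

\medskip\noindent{\bf The Nuclear Norm Matches It} Theorem~\ref{thm:nuclear} shows that a suitably tuned \eqref{eq:TC} has rank at most $k(\lfloor\N\rfloor+1)$, for an explicit $\N\sim\log\kappa_Y\log\kappa_X/(2\pi^2)$. If $\N$ is not an integer, this rank is attained on a model with conditionally independent responses. Thus the nuclear norm has the best threshold for recovering $k$ among separable penalties, and asymptotically the smallest worst-case rank.

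\medskip\noindent{\bf A Coupled Penalty Avoids It} Replace $\|\Theta_{YX}\|_\star$ by the sum of the canonical correlations of the model $\Theta$. Theorem~\ref{thm:coupled} shows that the objective stays convex for $\lambda<1/12$. Suppose that $\lambda\gtrsim\sqrt{(p+q)/n}$, that the nonzero canonical correlations are at least $3\lambda$, and that the estimator defined by $R$ without covariates is stable near the true conditional covariance. Then the new program recovers $k$ and inherits the conditional model from that estimator.

\subsection{Related Work}

\citet{Bach} gave nearly matching necessary and sufficient conditions for rank consistency of the nuclear norm, and evaluated them for Hessians that are Kronecker products; see \citet{LST} for extensions. The limiting argument in our proof of Theorem~\ref{thm:nuclear}(b) follows his first-order analysis. When these conditions fail, \citet{FMP} bound the rank in terms of a dual certificate. \citet{McRae} bounds the rank under restricted isometry. For the Lasso, the standard bound on the size of the selected model is linear in a condition number \citep{BRT}. These results analyze a given penalty, and none of them gives a lower bound over all penalties.

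The closest result on optimal convex penalties that we know is due to \citet{TGV}. They prove that the nuclear norm is optimal with respect to restricted isometry guarantees for recovery from underdetermined measurements. Our criterion is instead the rank of a consistent estimate.

The upper bound uses the relation between Sylvester equations and Zolotarev numbers, in the form given by \citet{BT}, who also discuss Cauchy matrices. The inequality $(\sqrt{\kappa_Y}-1)(\sqrt{\kappa_X}-1)>2$ appears in \citet{Strang} as the condition under which $AB+BA$ can be indefinite for positive definite $A,B$.

Our lower bound does not concern procedures that threshold an estimate or adapt the penalty to the data. Such procedures select the rank in regression without irrepresentability \citep{Bach,BSW,CDC}, and the coupled penalty turns out to threshold a whitened matrix in a similar way. Using the curvature of a loss to absorb the nonconvexity of a penalty is also a known idea; see \citet{PS}.

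\subsection{Notation}

We write $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_\star$ for the spectral, Frobenius and nuclear norms, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\cond$ for the spectral condition number. A prime on a matrix denotes the transpose, and $\Sp^p$ is the space of symmetric $p\times p$ matrices. Diagonal matrices may be rectangular; $I_{(r)}\in\R^{p\times q}$ is the one with $r$ leading ones followed by zeros. For a covariance matrix $\Sigma$ we put $\Sigma_{Y|X}=\Sigma_Y-\Sigma_{YX}\Sigma_X^{-1}\Sigma_{YX}'$.

\section{Limits on Model Selection Consistency}

Section~\ref{sec:setup} defines the models, the penalties and the notion of a guarantee. The results follow in Sections~\ref{sec:lower}--\ref{sec:coupled} and are proved in the Appendix.

\subsection{Technical Setup}\label{sec:setup}

We observe $n$ independent copies of $(Y,X)\sim N(0,\Sigma)$, and $S$ is the average of their outer products. Fix $k\ge1$ and $\kappa_Y,\kappa_X>1$, and let
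\[
\M=\{\Sigma\succ0:\ \rank\Sigma_{YX}=k,\ \cond\Sigma_{Y|X}\le\kappa_Y,\ \cond\Sigma_X\le\kappa_X\}.
\]
We consider estimators
\begin{equation}\label{eq:general}
\hat\Theta=\argmin_{\Theta\succ0}\ -\log\det\Theta+\tr(S\Theta)+F_n(\Theta).
\end{equation}

\begin{definition}
A \emph{separable convex penalty} is a sequence
\[
F_n(\Theta)=R_n(\Theta_Y)+2f_n(\Theta_{YX})+\tilde R_n(\Theta_X),
\]
where $R_n,f_n,\tilde R_n$ are nonrandom, finite, convex functions on $\Sp^p,\R^{p\times q},\Sp^q$, each tending to zero pointwise as $n\to\infty$.
\end{definition}

All the penalties of \citet{TC} are of this type when their weights are deterministic and tend to zero.

\begin{definition}
A penalty \emph{guarantees rank $r$} if $\sup_{\Sigma\in\K}\PP_\Sigma(\rank\hat\Theta_{YX}>r)\to0$ for every compact $\K\subset\M$. We denote by $r^\star$ the least rank guaranteed by some separable convex penalty.
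\end{definition}

On a compact subset of $\M$ the signal strength $\sigma_k(\Sigma_{YX})$ is bounded below. Every separable convex penalty is uniformly consistent there (see Lemma~\ref{lem:stab}), so the estimated rank is at least $k$ with probability tending to one. Guaranteeing rank $k$ therefore means recovering the sufficient dimension.

Let $\mu(t)=\frac\pi2K(\sqrt{1-t^2})/K(t)$ be the Gr\"otzsch ring function, where $K$ is the complete elliptic integral of the first kind. It decreases continuously from $\infty$ to $0$ on $(0,1)$. Define
\[
\N=\N(\kappa_Y,\kappa_X)=\frac2{\pi^2}\,\mu(\kappa_Y^{-1/2})\,\mu(\kappa_X^{-1/2}).
\]
Landen's identity $\mu(t)\mu(\frac{1-t}{1+t})=\pi^2/2$ shows that $\N-1$ has the sign of $(\sqrt{\kappa_Y}-1)(\sqrt{\kappa_X}-1)-2$. The bounds $\log(1/t)\le\mu(t)\le\log(4/t)$ \citep[(19.9.5)]{DLMF} give
\begin{equation}\label{eq:Nbounds}
\frac{\log\kappa_Y\,\log\kappa_X}{2\pi^2}\le\N\le\frac{\log(16\kappa_Y)\log(16\kappa_X)}{2\pi^2}.
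\end{equation}

\subsection{Lower Bound for Separable Penalties}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\kappa=\min\{\kappa_Y,\kappa_X\}$ and $\omega=4(2+\log\kappa)^4$. Suppose that the positive integer $m$ satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] $m=1$ and $(\sqrt{\kappa_Y}-1)(\sqrt{\kappa_X}-1)>2$;
\item[(b)] $\kappa>\omega$ and $m=\big\lfloor\log(\kappa_Y/\omega)\log(\kappa_X/\omega)/(2\pi^2)\big\rfloor$.
\end{enumerate}
Let $p,q\ge k(m+1)$. Then there are a compact set $\K\subset\M$ and a constant $c>0$, depending only on $p,q,k,\kappa_Y,\kappa_X$, such that every separable convex penalty satisfies
\[
\liminf_{n\to\infty}\ \sup_{\Sigma\in\K}\ \PP_\Sigma\big(\rank\hat\Theta_{YX}\ge k(m+1)\big)\ge c .
\]
\end{theorem}

In particular, when $p=q=k(m+1)$ no such penalty can guarantee any reduction at all. The unfavorable model in $\K$ depends on the penalty and on $n$.

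\subsection{Worst-Case Rank of the Nuclear Norm Estimator}

Let $E=S_{YX}-\Sigma_{YX}\Sigma_X^{-1}S_X$ be the sample covariance between the regression errors and the covariates.

\begin{theorem}\label{thm:nuclear}
Let $n\ge q$, and let $\hat\Theta$ be a minimizer in \eqref{eq:TC}, where $R$ is an arbitrary function.
\begin{enumerate}
\item[(a)] There is $\epsilon>0$, depending only on $\kappa_Y,\kappa_X$, with the following property. If $\rank\Sigma_{YX}=k$, $\|E\|_2<\epsilon\lambda$, $\cond\hat\Theta_Y\le(1+\epsilon)\kappa_Y$ and $\cond S_X\le(1+\epsilon)\kappa_X$, then
\[
\rank\hat\Theta_{YX}\le k(\lfloor\N\rfloor+1).
\]
\item[(b)] Let $m<\N$ be a positive integer and $p,q\ge k(m+1)$. There is a model $\Sigma\in\M$, with $\Sigma_{Y|X}$ diagonal, on which every choice of $\lambda=\lambda_n$ and $R=R_n$ that makes $\hat\Theta$ consistent satisfies
\[
\liminf_{n\to\infty}\PP_\Sigma\big(\rank\hat\Theta_{YX}\ge k(m+1)\big)>0 .
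\]
The choice may depend on the data. If $\sqrt n\lambda_n\to\infty$ in probability, the limit equals $1$.
\end{enumerate}
\end{theorem}

Part (a) is deterministic and its constant does not depend on $p$ or $q$. For bounded $\|\Sigma\|_2$, the norm $\|E\|_2$ is of order at most $\sqrt{(p+q)/n}$ with high probability, which is the scale of $\lambda$ used by \citet{TC}. Part (b) shows that the excess rank persists when $\lambda$ dominates the noise.

\begin{corollary}
Let $p,q\ge k(\lfloor\N\rfloor+1)$. Then $r^\star=k$ if $\N<1$, and $r^\star\ge2k$ if $\N>1$. Moreover, uniformly in $k,p,q$,
\[
r^\star=(1+o(1))\,k\,\frac{\log\kappa_Y\log\kappa_X}{2\pi^2}\qquad\text{as }\min\{\kappa_Y,\kappa_X\}\to\infty .
\]
\end{corollary}

\begin{proof}
Take $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$, and any finite convex $R_n$ tending to zero. By uniform consistency and Theorem~\ref{thm:nuclear}(a), this penalty guarantees rank $k(\lfloor\N\rfloor+1)$. The lower bounds follow from Theorem~\ref{thm:lower}, whose $m$ is at most $\lfloor\N\rfloor$ by \eqref{eq:Nbounds}. Finally, $\log\omega=o(\log\kappa)$.
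\end{proof}

\subsection{Consistency with a Coupled Penalty}\label{sec:coupled}

Let
\[
\Gamma(\Theta)=\big\|\Theta_Y^{-1/2}\,\Theta_{YX}\,\Theta_X^{-1/2}\big\|_\star ,
\]
which is the sum of the canonical correlations of $N(0,\Theta^{-1})$. For a finite convex function $R$, consider
\begin{equation}\label{eq:coupled}
\tilde\Theta=\argmin_{\Theta\succ0}\ -\log\det\Theta+\tr(S\Theta)+R(\Theta_Y)+2\lambda\Gamma(\Theta).
\end{equation}
We compare it with the estimator that has no covariates,
\[
\A(V)=\argmin_{\Theta_Y\succ0}\ -\log\det\Theta_Y+\tr(V\Theta_Y)+R(\Theta_Y).
\]

\begin{theorem}\label{thm:coupled}
The function $\Gamma-6\log\det$ is convex on the positive definite cone, so the objective in \eqref{eq:coupled} is strictly convex for $0\le\lambda<1/12$. Let $\Sigma\succ0$ have $\rank\Sigma_{YX}=k$, and suppose that:
\begin{enumerate}
\item $4(\sqrt p+\sqrt q)/\sqrt n\le\lambda<1/12$;
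\item the nonzero canonical correlations of $\Sigma$ are at least $3\lambda$;
\item for all $V$ in $\V=\{V:(1-4\lambda)\Sigma_{Y|X}\preceq V\preceq(1+4\lambda)\Sigma_{Y|X}\}$, the matrix $\A(V)$ exists and $\frac12\Sigma_{Y|X}^{-1}\preceq\A(V)\preceq2\Sigma_{Y|X}^{-1}$.
\end{enumerate}
Then, with probability at least $1-4\exp(-n\lambda^2/32)$, the minimizer $\tilde\Theta$ exists, $\rank\tilde\Theta_{YX}=k$, and $\tilde\Theta_Y=\A(V)$ for some $V\in\V$.
\end{theorem}

Condition 3 involves only the conditional model. If in addition every $\A(V)$ with $V\in\V$ has the correct graph and number of latent variables, then so does $\tilde\Theta_Y$. The primal-dual analysis of \citet{CPW} passes through a deterministic statement of this kind.

For $R=0$, condition 3 holds for every $\Sigma$. The penalty $F_n=2\lambda_n(\Gamma-6\log\det)$ is convex on the positive definite cone and tends to zero with $\lambda_n$. Since $\Gamma$ is scale invariant, its solution in \eqref{eq:general} is a multiple of the solution of \eqref{eq:coupled} with $R=0$ and $\lambda=\lambda_n/(1+12\lambda_n)$. It therefore guarantees rank $k$ for all $\kappa_Y,\kappa_X$ when $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

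\section{Illustrations}

For $\kappa_Y=\kappa_X=\kappa$, the worst-case rank of \eqref{eq:TC} increases by $k$ each time $\N$ crosses an integer. The first crossings, rounded to two decimals, are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
range of $\kappa$ & $(1,\,5.83)$ & $(5.83,\,33.97)$ & $(33.97,\,137.87)$\\
\hline
worst-case rank & $k$ & $2k$ & $3k$\\
\hline
\end{tabular}
\end{center}
In the first two ranges this rank is exactly $r^\star$. The first two thresholds are $3+2\sqrt2$ and $17+12\sqrt2$.

A small example with $p=q=2$, $k=1$ and both condition numbers equal to $9$ is
\[
\Theta_Y=\frac15\begin{pmatrix}41&12\\12&9\end{pmatrix},\qquad
\Sigma_X^{-1}=\frac15\begin{pmatrix}41&-12\\-12&9\end{pmatrix},\qquad
\Theta_{YX}=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
The $(2,2)$ entry of $\Theta_Y\Sigma_X^{-1}$ is negative, which is all that the proof of Theorem~\ref{thm:nuclear}(b) needs. Every consistent version of \eqref{eq:TC} with $\sqrt n\lambda_n\to\infty$ thus returns rank $2$ with probability tending to one.

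\section{Further Directions}

We have not shown that $r^\star=k(\lfloor\N\rfloor+1)$ when $\N>2$, and we have not settled the boundary cases in which $\N$ is an integer. The constant $c$ in Theorem~\ref{thm:lower} may be very small; it would be useful to replace it by an absolute constant, and to allow data-driven tuning there. Finally, \eqref{eq:coupled} is convex, but we have not given a conic representation of it or studied its numerical solution.

\newpage
\section{Appendix}

\subsection{Preliminaries}

Every positive definite $\Theta$ can be written uniquely, with $P,Q\succ0$ and $Z\in\R^{p\times q}$ unrestricted, as
\begin{equation}\label{eq:param}
\Theta(P,Z,Q)=\begin{pmatrix}P^{-1}&Z\\Z'&Q^{-1}+Z'PZ\end{pmatrix},\qquad
\Theta^{-1}=\begin{pmatrix}P+PZQZ'P&-PZQ\\-QZ'P&Q\end{pmatrix}.
\end{equation}
Here $P$ is the covariance of $Y|X$ and $Q$ is that of $X$.

\begin{lemma}\label{lem:stab}
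For every compact set $\mathcal C$ of positive definite matrices there are $c_0,s_0>0$ with the following property. Let $F$ be finite and convex, $\Theta^\circ\in\mathcal C$, $G\in\partial F(\Theta^\circ)$ and $0<s\le s_0$. If $\|S-(\Theta^\circ)^{-1}+G\|_F<c_0s$, then \eqref{eq:general} with penalty $F$ has a unique solution, and $\|\hat\Theta-\Theta^\circ\|_F<s$.
\end{lemma}

\begin{proof}
The function $-\log\det$ is strongly convex near $\mathcal C$. For suitable $c_0,s_0$ and $\|\Delta\|_F=s$, the objective at $\Theta^\circ+\Delta$ therefore exceeds that at $\Theta^\circ$ by at least $\ip{S-(\Theta^\circ)^{-1}+G}{\Delta}+c_0s^2>0$. Strict convexity completes the proof.
\end{proof}

Finite convex functions that tend to zero pointwise do so uniformly on bounded sets \citep[Theorem 10.8]{Rock}, and hence so do their subgradients. Lemma~\ref{lem:stab} with $\Theta^\circ=\Sigma^{-1}$ thus shows that separable convex penalties are uniformly consistent on compact sets.

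We use the following form of Zolotarev's theorem; see \citet[Sections 50--51]{Akh} and \citet[Section 3]{BT}. For $0<\ell<1$ and $m\ge1$, define $\zeta\in(0,1)$ by $\mu(\zeta^2)=m\pi^2/\mu(\ell)$. There are $b_1,\dots,b_m\in(\ell,1)$ and $1=x_0>x_1>\dots>x_m=\ell$ such that
\begin{equation}\label{eq:zol}
\varrho(x)=\prod_{l=1}^m\frac{x-b_l}{x+b_l}\quad\text{satisfies}\quad|\varrho|\le\zeta\text{ on }[\ell,1],\qquad\varrho(x_j)=(-1)^j\zeta .
\end{equation}
The map $\phi(x)=(x+\ell)/(x+1)$ sends $(-1,-\ell]$ onto $(-\infty,0]$. It sends $[\ell,1]$ onto an interval $\mathcal I\subset(0,1)$ whose endpoints have ratio $\kappa_\ell=(1+\ell)^2/(4\ell)$. Gauss's identity gives $\mu(\ell)=2\mu(\kappa_\ell^{-1/2})$, so
\begin{equation}\label{eq:sign}
\zeta^{-4}-\kappa_X\quad\text{has the sign of}\quad m-\N(\kappa_\ell,\kappa_X).
\end{equation}

\begin{lemma}\label{lem:pair}
Let $1\le m<\N$. There are positive definite $A,B\in\Sp^{m+1}$, with $A$ diagonal, $\cond A<\kappa_Y$ and $\cond B<\kappa_X$, and a unit vector $u$, such that $-\Pi AB\Pi$ is symmetric and positive definite on $u^\perp$. Here $\Pi=I-uu'$.
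\end{lemma}

\begin{proof}
Choose $\ell$ with $\kappa_\ell<\kappa_Y$ and $m<\N(\kappa_\ell,\kappa_X)$. With the points of \eqref{eq:zol}, let $\chi(x)=\prod_{j=0}^m(x+x_j)$ and
\[
s_j=\Big(\frac{\chi(x_j)}{\prod_{l\ne j}|x_l-x_j|}\Big)^{1/2},\qquad C_{ij}=\frac{s_is_j}{x_i+x_j},\qquad J=\diag\big((-1)^{m-j}\big).
\]
For a polynomial $h$ of degree at most $m$, put $v(h)_i=s_ih(x_i)/\chi(x_i)$ and $h^-(x)=h(-x)$. The partial fraction expansion of $h/\chi$, evaluated at the $x_i$, reads $v(h)=CJv(h^-)$. Since $v$ is onto, $(CJ)^2=I$, that is, $C^{-1}=JCJ$.

For $h(x)=\prod_l(x+b_l)$, \eqref{eq:zol} gives $Jv(h^-)=\zeta v(h)$. Thus $v(h)$ is a positive eigenvector of $C$ with eigenvalue $1/\zeta$. By the Perron--Frobenius theorem, $\|C\|_2=\|C^{-1}\|_2=1/\zeta$. Hence $B=C^2$ has condition number $\zeta^{-4}<\kappa_X$, by \eqref{eq:sign}.

Let $D=\diag(x_j)$ and
\[
A=\phi(D)-\tau I=(1-\tau)I-(1-\ell)(D+I)^{-1},
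\]
with $\tau>0$ so small that $A\succ0$ and $\cond A<\kappa_Y$. The columns of $C$ are $C_j=s_j(D+x_jI)^{-1}s$. Let $u$ be the unit vector along $C_0$, which is parallel to $(D+I)^{-1}s$. For $j\ge1$ the resolvent identity gives $\Pi(D+I)^{-1}C_j=\Pi C_j/(1-x_j)$. Since $B=\sum_jC_jC_j'$ and $\Pi C_0=0$,
\[
-\Pi AB\Pi=\sum_{j=1}^m\Big(\tau+\frac{x_j-\ell}{1-x_j}\Big)(\Pi C_j)(\Pi C_j)' .
\]
The coefficients are positive and the vectors $\Pi C_j$ span $u^\perp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first choose the output of the estimator and then find a population that produces it. By \eqref{eq:param}, the $YX$ block of the optimality condition at $\Theta(P,Z,Q)$ is $PZQ+g=-S_{YX}$ with $g\in\partial f_n(Z)$. We need $Z$ to have high rank while $PZQ+g$ is within sampling error of rank $k$. There are three steps.
\begin{enumerate}
\item We construct well-conditioned $P,Q$ when $Z$ and $g$ are diagonal with prescribed ratios. The construction must work for every decreasing diagonal of $g$, because the penalty is arbitrary.
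\item We show that every convex $f_n$ has a pair $(Z,g)$ of this form in suitable orthonormal bases.
\item We turn the resulting optimality condition into a model in $\M$ and an event of probability bounded below.
\end{enumerate}

\subsubsection{The Diagonal Construction}

\begin{proposition}\label{prop:diag}
Let $m$ be as in Theorem~\ref{thm:lower}. There are numbers $e_0>\dots>e_m>0$ and intervals $[\alpha,\bar\alpha],[\beta,\bar\beta]\subset(0,\infty)$, with $\bar\alpha/\alpha<\kappa_Y$ and $\bar\beta/\beta<\kappa_X$, such that the following holds. For all $w_0\ge\dots\ge w_m>0$ and $z_0\ge e_0w_0$, put
\[
W=\diag(w_0,\dots,w_m),\qquad Z=\diag(z_0,e_1w_1,\dots,e_mw_m).
\]
Then there are $P,Q\in\Sp^{m+1}$, with spectra in $[\alpha,\bar\alpha]$ and $[\beta,\bar\beta]$ respectively, such that $\rank(PZQ+W)\le1$.
\end{proposition}

\begin{proof}[Proof in case (a)]
Write the matrices of Lemma~\ref{lem:pair} in an orthonormal basis, indexed by $0,1$, that starts with $u$. Then $A_{10}B_{01}+A_{11}B_{11}=-t<0$. Since $w_1\le w_0$ and $A_{11}B_{11}>0$, we have $(AWB)_{11}\le-tw_0$. With $e_1=t/2$,
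\begin{align*}
\det(Z+AWB)&=z_0\big(e_1w_1+(AWB)_{11}\big)+e_1w_1(AWB)_{00}+w_0w_1\det(AB)\\
&\le-\tfrac t2z_0w_0+c_1w_0^2,
\end{align*}
where $c_1$ depends only on $A,B$. This is negative if $e_0$ is large enough.

Now put $A_s=(1-s)A+s\|A\|_2I$, and define $B_s$ in the same way. Their spectra stay between the extreme eigenvalues of $A$ and of $B$. The determinant of $Z+A_sWB_s$ is positive at $s=1$, so it vanishes at some $s\in(0,1)$. Take $P=A_s^{-1}$ and $Q=B_s^{-1}$.
\end{proof}

\begin{proof}[Proof in case (b)]
Let $L_1=\log(\kappa_Y/\omega)$, $L_2=\log(\kappa_X/\omega)$ and $L=\min\{L_1,L_2\}$.

\smallskip\noindent\emph{Choice of the $e_i$.} The function
\[
\nu(x)=\frac1{2\pi^2}\max\big\{0,\ \min\{x,\,L,\,L_1+L_2-x\}\big\}
\]
has integral $L_1L_2/(2\pi^2)\ge m$. Choose $L_1+L_2=x_0>\dots>x_m\ge0$ with $\int_{x_i}^{x_{i-1}}\nu=1$, and put $e_i=\exp(x_i)$. On $[0,L_1+L_2]$ we have $\frac{\pi^2}2\nu=a+b$, where
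\[
a(x)=\tfrac14\min\{0,L_2-x\},\qquad b(x)=\tfrac14\min\{x,L_1\}.
\]
Both $a$ and $b$ are $\frac14$-Lipschitz.

The function $\varphi(y)=\log\coth(|y|/2)=2\sum_{j\text{ odd}}\exp(-j|y|)/j$ decreases in $|y|$. It satisfies $\int_\R\varphi=\pi^2/2$ and $\int_\R|y|\varphi(y)\,dy\le\pi^2/2$. For $l\ne i$, bound $\varphi(x_i-x_l)$ by the integral of $\varphi(x_i-\cdot)\nu$ over the interval between $x_l$ and the next point toward $x_i$. These intervals do not overlap, and $\nu$ is $1/(2\pi^2)$-Lipschitz. Therefore
\begin{equation}\label{eq:potential}
\sum_{l\ne i}\varphi(x_i-x_l)\le\int\varphi(x_i-y)\nu(y)\,dy\le a(x_i)+b(x_i)+\tfrac14 .
\end{equation}

\smallskip\noindent\emph{A Cauchy matrix.} Let $t_i=e_iw_i^2$, $T=\diag(t_i)$ and $D=ZW=\diag(d_i)$. Thus $d_0\ge t_0$, and $d_i=t_i$ for $i\ge1$. Because the $x_i$ and the $w_i$ are ordered in the same way,
\[
\theta_{ij}:=\min\Big\{\frac{t_i}{t_j},\frac{t_j}{t_i}\Big\}^{1/2}=\exp\Big(-\frac{|x_i-x_j|}2\Big)\min\Big\{\frac{w_i}{w_j},\frac{w_j}{w_i}\Big\}.
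\]
In particular $|\log(t_i/t_l)|\ge|x_i-x_l|$, so \eqref{eq:potential} yields
\[
\varpi_i:=\prod_{l\ne i}\frac{t_i+t_l}{|t_i-t_l|}\le\exp\big(a(x_i)+b(x_i)+\tfrac14\big).
\]
Define $G_{ij}=\sqrt{t_j/t_i}\;d_i/(d_i+t_j)$. Then $DG+GT$ has rank one. Also $0<G_{ij}\le\theta_{ij}$; for $i=0$ this holds because $t_0$ is the largest of the $t_j$. The formula for the inverse of a Cauchy matrix gives
\[
|(G^{-1})_{ji}|=\frac{\sqrt{t_i/t_j}}{d_i}\cdot\frac{\prod_l(d_i+t_l)\,\prod_l(d_l+t_j)}{(d_i+t_j)\prod_{l\ne i}|d_i-d_l|\,\prod_{l\ne j}|t_j-t_l|}.
\]
This depends on $d_0$ only through the factor
\[
\frac{d_0+t_j}{d_0-t_i}\quad\text{if }i\ne0,\qquad\qquad\frac{d_0+t_0}{d_0}\prod_{l\ge1}\frac{d_0+t_l}{d_0-t_l}\quad\text{if }i=0 .
\]
Both factors decrease in $d_0$. Evaluating at $d_0=t_0$, we obtain
\[
|(G^{-1})_{ji}|\le4\varpi_i\varpi_j\frac{\sqrt{t_it_j}}{t_i+t_j}\le4\varpi_i\varpi_j\theta_{ij}.
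\]

\smallskip\noindent\emph{The matrices $P$ and $Q$.} Put
\[
\Phi_{ij}=\exp\big(a(x_i)+a(x_j)\big)G_{ij},\qquad\Psi=W^{-1}\Phi T^{1/2},\qquad P=\Phi\Phi',\qquad Q^{-1}=\Psi\Psi' .
\]
Then $PZ+WQ^{-1}=\Phi(D\Phi+\Phi T)'W^{-1}$ has rank one, and hence so does $PZQ+W$.

It remains to bound the spectra. Note that $\Psi_{ij}=\Phi_{ij}\exp(x_j/2)\,w_j/w_i$. The ratio $w_j/w_i$ and its reciprocal are both absorbed by $\theta_{ij}$. With $\Omega_{ij}=\exp(-|x_i-x_j|/4)$, the Lipschitz bounds on $a,b$ and the inequality $4\exp(1/2)<7$ give
\begin{align*}
|\Phi_{ij}|&\le\exp(2a(x_j))\,\Omega_{ij}\le\Omega_{ij},\\
|(\Phi^{-1})_{ji}|&\le7\exp(2b(x_j))\,\Omega_{ij}\le7\exp(L_1/2)\,\Omega_{ij},\\
|\Psi_{ij}|&\le\exp(2a(x_j)+x_j/2)\,\Omega_{ij}\le\exp(L_2/2)\,\Omega_{ij},\\
|(\Psi^{-1})_{ji}|&\le7\exp(2b(x_j)-x_j/2)\,\Omega_{ij}\le7\,\Omega_{ij}.
\end{align*}
Consecutive $x_i$ are at least $2\pi^2/L$ apart. Summing geometric series along a row gives
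\[
\|\Omega\|_2\le1+4L/\pi^2\le\Lambda:=1+\tfrac12\log\kappa .
\]
Hence the spectrum of $P$ lies in $[\exp(-L_1)/(49\Lambda^2),\,\Lambda^2]$, and that of $Q^{-1}$ lies in $[1/(49\Lambda^2),\,\Lambda^2\exp(L_2)]$. Since $49\Lambda^4<\omega$, the ratios of the endpoints are smaller than $\kappa_Y$ and $\kappa_X$.
\end{proof}

\subsubsection{From an Arbitrary Penalty to the Diagonal Case}

Put $r=k(m+1)$, $\eta=n^{-1/2}$ and $\gamma=\alpha\beta$. Let $\bar e_{k+1}\ge\dots\ge\bar e_r$ list each of $e_1,\dots,e_m$ exactly $k$ times.

\begin{proposition}\label{prop:select}
For all large $n$ there are orthogonal matrices $U,V$ and $p\times q$ matrices $Z=U\diag(z_i)V'$ and $g=U\diag(g_i)V'\in\partial f_n(Z)$ such that $g_1\ge g_2\ge\dots\ge0$, $g_1\to0$ as $n\to\infty$, and
\[
z_i=\begin{cases}1-g_i/\gamma,&i\le k,\\ \bar e_i(g_i+\eta),&k<i\le r,\\ -g_i/\gamma,&i>r.\end{cases}
\]
\end{proposition}

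\begin{proof}
The Moreau envelope $h(M)=\min_Z\{f_n(Z)+\frac\gamma2\|Z-M\|_F^2\}$ is convex and differentiable, and
\[
\nabla h(M)\in\partial f_n\big(M-\nabla h(M)/\gamma\big).
\]
By monotonicity of $\partial f_n$, the Frobenius norm of $\nabla h(M)$ is at most that of any element of $\partial f_n(M)$. So $\nabla h\to0$ uniformly on bounded sets.

On the compact set $\mathcal Z=\{M:\sigma_1(M)=\dots=\sigma_k(M)=1,\ \rank M\le r\}$, define
\[
\psi(M)=\sum_{i=k+1}^r\frac{(\sigma_i(M)-\bar e_i\eta)^2}{2(\bar e_i+1/\gamma)} .
\]
Let $M^\circ$ \emph{maximize} $h-\psi$ over $\mathcal Z$, and let $g=\nabla h(M^\circ)=U\diag(g_i)V'$ be a full singular value decomposition. The numbers $y_i=\bar e_i\eta+(\bar e_i+1/\gamma)g_i$, for $k<i\le r$, are positive and nonincreasing, and they are less than $1$ for large $n$. Hence
\[
M=U\diag(1,\dots,1,y_{k+1},\dots,y_r,0,\dots,0)V'\in\mathcal Z .
\]
Each $y_i$ maximizes $g_iy-(y-\bar e_i\eta)^2/(2(\bar e_i+1/\gamma))$ over $y\in\R$. By von Neumann's trace inequality, $M$ therefore maximizes $\ip g\cdot-\psi$ over $\mathcal Z$. Using in turn the convexity of $h$, this fact, and the choice of $M^\circ$, we get
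\[
h(M)\ge h(M^\circ)+\ip g{M-M^\circ}\ge h(M^\circ)+\psi(M)-\psi(M^\circ)\ge h(M).
\]
So the tangent plane of $h$ at $M^\circ$ also touches $h$ at $M$, which means that $\nabla h(M)=g$. Take $Z=M-g/\gamma$.
\end{proof}

\subsubsection{From the Optimality Condition to a Population Model}

Take $Z,g$ from Proposition~\ref{prop:select} and put $w_i=g_i+\eta$. For large $n$ and each $j\le k$, Proposition~\ref{prop:diag} applies to the coordinates $j,j+k,\dots,j+mk$. In the bases $U$ and $V$, let $P$ and $Q$ be the direct sums of the resulting $k$ blocks with $\alpha I_{p-r}$ and $\beta I_{q-r}$ respectively. Since $\alpha\beta z_i+g_i=0$ for $i>r$, the matrix
\[
C=PZQ+g+\eta\,UI_{(r)}V'
\]
has rank at most $k$. Moreover $\sigma_k(C)\ge\gamma\sigma_k(Z)-o(1)\ge\gamma/2$ for large $n$.

Let $\Theta^\circ=\Theta(P,Z,Q)$. As $\|Z\|_2\le1$, this matrix lies in a compact set $\mathcal C$ that depends neither on $n$ nor on the penalty. By separability, $F_n$ has a subgradient $G$ at $\Theta^\circ$ with $G_{YX}=g$, and $G\to0$. Define
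\[
\Sigma=(\Theta^\circ)^{-1}-G-\eta H,\qquad H=\begin{pmatrix}0&UI_{(r)}V'\\VI_{(r)}'U'&0\end{pmatrix}.
\]
By \eqref{eq:param}, $\Sigma_{YX}=-C$, $\Sigma_X=Q+o(1)$ and $\Sigma_{Y|X}=P+o(1)$. The condition number bounds in Proposition~\ref{prop:diag} are strict. So, for a constant $c_2$ depending only on $\mathcal C$ and for large $n$, the matrix $\Sigma$ belongs to the compact set
\[
\K=\{\Sigma\in\M:\ c_2^{-1}I\preceq\Sigma\preceq c_2I,\ \sigma_k(\Sigma_{YX})\ge\gamma/2\}.
\]

We have $\sigma_r(Z)\ge e_m\eta$. By Lemma~\ref{lem:stab} with $s=e_m\eta$, it follows that $\rank\hat\Theta_{YX}\ge r$ on the event
\[
\|\sqrt n(S-\Sigma)-H\|_F<c_0e_m .
\]
Under $\PP_\Sigma$ we can write $\sqrt n(S-\Sigma)=\Sigma^{1/2}\Xi_n\Sigma^{1/2}$, where the law of $\Xi_n$ does not depend on $\Sigma$ and converges to a nondegenerate Gaussian law on $\Sp^{p+q}$. Since $\Sigma\in\K$ and $\|H\|_F=\sqrt{2r}$, the event holds whenever $\Xi_n$ lies in a ball of fixed radius with center in a fixed bounded set. Each such ball contains a member of a fixed finite family of open balls, all of positive Gaussian measure. The smallest of these measures serves as $c$. \qed

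\subsection{Proof of Theorem~\ref{thm:nuclear}}

Write $\hat\Theta=\Theta(\hat P,\hat Z,\hat Q)$. In the coordinates \eqref{eq:param}, the terms of \eqref{eq:TC} that involve $Z$ are $\tr(S_XZ'PZ)+2\ip{S_{YX}}Z+2\lambda\|Z\|_\star$. Hence, whatever $R$ is,
\begin{equation}\label{eq:kkt}
\hat P\hat ZS_X+\lambda\hat W+E=-\Sigma_{YX}\Sigma_X^{-1}S_X\qquad\text{for some }\hat W\in\partial\|\hat Z\|_\star .
\end{equation}

\subsubsection{The Upper Bound}

Let $m=\lfloor\N\rfloor+1$. The inequality $m>\N$ survives a small increase of $\kappa_Y$ and $\kappa_X$, so we may assume that $\cond\hat P\le\kappa_Y$ and $\cond S_X\le\kappa_X$. Choose $\ell$ with $\kappa_\ell=\kappa_Y$, and let $\tilde\varrho=\varrho\circ\phi^{-1}$. This rational function has degree $m$. It satisfies $|\tilde\varrho|\le\zeta$ on $\mathcal I$ and, because $\varrho(-x)=1/\varrho(x)$, also $|1/\tilde\varrho|\le\zeta$ on $(-\infty,0]$. By \eqref{eq:sign}, $\zeta^2<\kappa_X^{-1/2}$.

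Let $\hat Z=UDV'$ be a reduced singular value decomposition, so that $U'\hat WV=I$. Put $P_1=U'\hat PU$, $Q_1=V'S_XV$ and $E_1=U'EV/\lambda$. By \eqref{eq:kkt}, the matrix $P_1DQ_1+\lambda(I+E_1)$ has rank at most $k$. Multiplying it by $sP_1^{-1}$ on the left and by $Q_1^{-1/2}$ on the right gives
\[
\rank(\tilde AG+GT)\le k,\qquad G=Q_1^{-1/2},\quad\tilde A=A(I+E_1),
\]
where $A=s\lambda P_1^{-1}$ and $T=sQ_1^{1/2}DQ_1^{1/2}\succ0$. Since $\cond P_1\le\kappa_Y$, we can choose $s>0$ so that the spectrum of $A$ lies in $\mathcal I$.

Now $A$ is symmetric and $\|\tilde A-A\|_2\le\epsilon$. Cauchy's integral formula on a fixed contour around $\mathcal I$ gives $\|\tilde\varrho(\tilde A)\|_2\le\zeta+c_3\epsilon$ for small $\epsilon$, with constants depending only on $m$ and $\ell$. By \citet[(2.1)]{BT}, for any polynomials $h_1,h_2$ of degree at most $m$,
\[
\rank\big(h_1(\tilde A)\,G\,h_2(-T)-h_2(\tilde A)\,G\,h_1(-T)\big)\le m\,\rank(\tilde AG+GT)\le mk .
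\]
Taking $h_1/h_2=\tilde\varrho$, we see that $G-\tilde\varrho(\tilde A)\,G\,(1/\tilde\varrho)(-T)$ has rank at most $mk$. If $\rank\hat Z>mk$, it follows for small $\epsilon$ that
\[
\sigma_{mk+1}(G)\le(\zeta+c_3\epsilon)\,\zeta\,\sigma_1(G)<\kappa_X^{-1/2}\sigma_1(G).
\]
This contradicts $\cond Q_1\le\kappa_X$, and proves (a).

\subsubsection{The Matching Example}

Let $r=k(m+1)$. From now on $A\in\Sp^p$ and $B\in\Sp^q$ denote direct sums of $k$ copies of the matrices in Lemma~\ref{lem:pair}, padded by multiples of the identity that preserve the condition numbers. Let $Z^\star$ be the direct sum of $k$ copies of $uu'$, padded by zeros, and let $\Sigma=\Theta(A^{-1},Z^\star,B^{-1})^{-1}\in\M$.

By the \emph{normal block} of a matrix we mean its compression to the left and right null spaces of $Z^\star$. The normal block of $\Delta^\star=-AI_{(r)}B$ is a positive definite matrix of order $km$, padded by zeros. The subgradients of the nuclear norm at $Z^\star$ are the sums of $Z^\star$ and a contraction supported on the normal block, and $I_{(r)}$ is one of them. Therefore
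\begin{equation}\label{eq:normal}
\ip{W-I_{(r)}}{\Delta^\star}\le0\qquad\text{for all }W\in\partial\|Z^\star\|_\star .
\end{equation}

We claim that there is $\delta>0$ such that $\rank\hat Z\ge r$ whenever, for some $s\ge0$ and $\tau=\lambda+s>0$,
\begin{equation}\label{eq:small}
\max\big\{\|\hat P-A^{-1}\|_2,\ \|S_X-B^{-1}\|_2,\ \tau,\ \|E-sI_{(r)}\|_2/\tau\big\}\le\delta .
\end{equation}
Suppose not, and take a sequence with $\rank\hat Z<r$ along which the left side tends to zero. The matrices $Z^\circ=\hat P^{-1}A^{-1}Z^\star$ have rank $k$ and tend to $Z^\star$. By \eqref{eq:kkt},
\[
\hat\Delta:=(\hat Z-Z^\circ)/\tau=-\hat P^{-1}(\lambda\hat W+E)S_X^{-1}/\tau .
\]
This is bounded, so $\hat Z\to Z^\star$. Along a subsequence, $\lambda/\tau\to a\in[0,1]$ and $\hat W\to W\in\partial\|Z^\star\|_\star$. Then
\[
\hat\Delta\to\Delta=\Delta^\star-aA(W-I_{(r)})B .
\]
Since $Z^\circ\to Z^\star$ with constant rank, there are $W^\circ\in\partial\|Z^\circ\|_\star$ tending to $I_{(r)}$. Monotonicity gives $\ip{\hat W-W^\circ}{\hat\Delta}\ge0$, and in the limit $\ip{W-I_{(r)}}\Delta\ge0$. Together with \eqref{eq:normal}, this yields $a\ip{W-I_{(r)}}{A(W-I_{(r)})B}\le0$. Hence $\Delta=\Delta^\star$.

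Split $\hat Z=Z^\circ+\tau\hat\Delta$ into blocks along the column and row spaces of $Z^\circ$. Its leading $k\times k$ block has a bounded inverse. The Schur complement of that block, divided by $\tau$, converges to the normal block of $\Delta^\star$, which has rank $km$. So eventually $\rank\hat Z\ge k+km$, a contradiction.

Finally, suppose that $\hat\Theta$ is consistent. Then $\|\hat W\|_2=1$ with probability tending to one, and \eqref{eq:kkt} shows that $\lambda_n\to0$ in probability. The matrix $\sqrt nE$ has a nondegenerate Gaussian limit. Take $s=n^{-1/2}$. Outside an event of vanishing probability, \eqref{eq:small} holds whenever $\|\sqrt nE-I_{(r)}\|_2\le\delta$, and this has positive limiting probability. If $\sqrt n\lambda_n\to\infty$, then \eqref{eq:small} holds for $s=0$ with probability tending to one. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:coupled}}

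\subsubsection{Convexity}

A continuous function on an interval is convex if the lower limit of its symmetric second difference quotient is nonnegative at every point. We verify this for $\Gamma-6\log\det$ along lines.

Block-diagonal congruences preserve $\Gamma$ and change $\log\det$ by a constant. So it suffices to consider
\[
\Theta=\begin{pmatrix}I&M\\M'&I\end{pmatrix}\ \text{ with }\|M\|_2<1,\qquad\Delta=\begin{pmatrix}A&D\\D'&B\end{pmatrix}.
\]
We have $\Gamma(\Theta+t\Delta)=\|M(t)\|_\star$, where $M(t)=(I+tA)^{-1/2}(M+tD)(I+tB)^{-1/2}$. The coefficient of $t^2$ in $M(t)$ is
\[
M_2=\tfrac38(A^2M+MB^2)+\tfrac14AMB-\tfrac12(AD+DB).
\]
The nuclear norm of a product is at most the product of the Frobenius norms, so
\[
\|M_2\|_\star\le\tfrac12\big(\|A\|_F^2+\|B\|_F^2\big)+\tfrac14\big(\|A\|_F^2+\|B\|_F^2+2\|D\|_F^2\big)\le\tfrac34\|\Delta\|_F^2 .
\]
By the triangle inequality,
\[
\Gamma(\Theta+t\Delta)+\Gamma(\Theta-t\Delta)-2\Gamma(\Theta)\ge\|M(t)+M(-t)\|_\star-2\|M\|_\star\ge-\tfrac32t^2\|\Delta\|_F^2-o(t^2).
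\]
Since $\Theta\preceq2I$, the second derivative of $-\log\det$ along $\Delta$ is $\tr((\Theta^{-1}\Delta)^2)\ge\frac14\|\Delta\|_F^2$. Thus $\Gamma-6\log\det$ is convex.

\subsubsection{Minimization over the Covariate Blocks}

Assume $S_X\succ0$ and fix $\Theta_Y$. Let $\Theta_Y^{1/2}S_{YX}S_X^{-1/2}=U_1\diag(c_i)U_2'$ be a full singular value decomposition. Substitute $\Theta=L\bar\Theta L'$ with $L=\diag(\Theta_Y^{1/2}U_1,\,S_X^{-1/2}U_2)$, so that $\bar\Theta_Y=I$. Up to a constant, the objective in \eqref{eq:coupled} without $R$ becomes
\[
-\log\det\Theta_Y+\tr(S_Y\Theta_Y)+\Big[-\log\det\bar\Theta+\tr\bar\Theta_X+2\ip{\diag(c_i)}{\bar\Theta_{YX}}+2\lambda\Gamma(\bar\Theta)\Big].
\]
The bracket is strictly convex. It is invariant under changing the signs of the $i$th response and the $i$th covariate together, or of whichever of the two exists. Averaging over these changes shows that we may take $\bar\Theta_X=\diag(y_i^2)$ and $\bar\Theta_{YX}=-\diag(\rho_iy_i)$. Up to a constant, the minimum of the bracket is thus $\sum_iv(c_i)$, where
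\[
v(c)=\min_{y>0,\ |\rho|<1}\ -2\log y-\log(1-\rho^2)+y^2-2c\rho y+2\lambda|\rho| .
\]

This minimum is attained by coercivity. The objective is strictly convex in $(y^2,\rho y)$, so the minimizer is the only stationary point. It is $(y,\rho)=(1,0)$ if $0\le c\le\lambda$, and it has $\rho>0$ if $c>\lambda$. Hence the minimizing block $\Theta_{YX}$ satisfies
\begin{equation}\label{eq:count}
\rank\Theta_{YX}=\#\{i:c_i>\lambda\}.
\end{equation}
For $c>\lambda$ the stationarity equations are $y^2=1+c\rho y$ and $cy=\lambda+\rho/(1-\rho^2)$. They give $y\ge1$ and $y(c-\rho y)=\lambda(1-\rho^2)$, and therefore
\[
c(c-\rho y)=\lambda\,\frac{\rho+\lambda(1-\rho^2)}{y^2}\in[0,\lambda].
\]
For $c\le\lambda$ the left side equals $c^2$, which also lies in $[0,\lambda]$.

By Danskin's theorem, $v$ is continuously differentiable with derivative $-2\rho y$. Define $\psi(c^2)=v(c)-v(0)+c^2$. Then $\psi(s)=s$ for $0\le s\le\lambda^2$, the derivative $\dot\psi$ is continuous, and $c^2\dot\psi(c^2)=c(c-\rho y)\in[0,\lambda]$. With $J=S_{YX}S_X^{-1}S_{YX}'$, the partially minimized objective without $R$ equals, up to a constant,
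\[
\mathcal G(\Theta_Y)=-\log\det\Theta_Y+\tr(S_{Y|X}\Theta_Y)+\tr\psi(J^{1/2}\Theta_YJ^{1/2}).
\]
It is convex, being a partial minimum of a convex function. Its gradient is $-\Theta_Y^{-1}+S_{Y|X}+H(\Theta_Y)$, where
\[
H(\Theta_Y)=J^{1/2}\,\dot\psi(J^{1/2}\Theta_YJ^{1/2})\,J^{1/2}
\]
is continuous in $\Theta_Y$. The nonzero eigenvalues of $\Theta_Y^{1/2}H(\Theta_Y)\Theta_Y^{1/2}$ are among the numbers $c_i^2\dot\psi(c_i^2)$, so
\begin{equation}\label{eq:H}
0\preceq H(\Theta_Y)\preceq\lambda\Theta_Y^{-1}.
\end{equation}

\subsubsection{Completion of the Proof}

Let $P=\Sigma_{Y|X}$. The matrix $nS_{Y|X}$ is Wishart with scale $P$ and $n-q$ degrees of freedom, and $\sqrt nP^{-1/2}ES_X^{-1/2}$ has independent standard Gaussian entries. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the bounds $\sigma_1\le\sqrt a+\sqrt b+t$ and $\sigma_b\ge\sqrt a-\sqrt b-t$ fails with probability at most $\exp(-t^2/2)$ \citep{DS}.

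Take $t=\lambda\sqrt n/4$, so that $\sqrt p+\sqrt q+t\le\lambda\sqrt n/2$ by condition 1. With probability at least $1-4\exp(-n\lambda^2/32)$,
\[
(1-\tfrac\lambda2)^2P\preceq S_{Y|X}\preceq(1+\tfrac\lambda2)^2P,\qquad S_X\succeq(1-\tfrac\lambda2)^2\Sigma_X,\qquad\|P^{-1/2}ES_X^{-1/2}\|_2\le\tfrac\lambda2 .
\]
On this event, \eqref{eq:H} and condition 3 show that the map $V\mapsto S_{Y|X}+H(\A(V))$ sends $\V$ into itself. It is continuous by Lemma~\ref{lem:stab}, so Brouwer's theorem gives a fixed point $V$. The optimality condition defining $\A(V)$ then reads
\[
0\in\nabla\mathcal G(\A(V))+\partial R(\A(V)).
\]
Hence $\tilde\Theta$ exists and $\tilde\Theta_Y=\A(V)$.

By condition 3, each $c_i$ at $\tilde\Theta_Y$ is within a factor $\sqrt2$ of the $i$th singular value of
\[
P^{-1/2}S_{YX}S_X^{-1/2}=P^{-1/2}\Sigma_{YX}\Sigma_X^{-1}S_X^{1/2}+P^{-1/2}ES_X^{-1/2}.
\]
The first term on the right has rank $k$. Since $P\preceq\Sigma_Y$, condition 2 shows that its $k$th singular value is at least $3\lambda(1-\lambda/2)$. Consequently
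\[
c_{k+1}\le\frac{\lambda}{\sqrt2}<\lambda<\frac{3\lambda(1-\lambda/2)-\lambda/2}{\sqrt2}\le c_k ,
\]
where $c_{k+1}=0$ if $k=\min\{p,q\}$. By \eqref{eq:count}, $\rank\tilde\Theta_{YX}=k$. \qed

\end{document}
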